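# Faster Enumeration of Extreme Nondominated Points by Quantum Search and for Few Large Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective combinatorial optimization problems with a fixed number $d\ge2$ of objectives whose weighted-sum scalarization is solvable in polynomial time. Bökler and Mutzel showed that the $v$ extreme nondominated points of such a problem can be enumerated in output polynomial time, with a bound that grows like $v^{\lfloor d/2\rfloor+1}\log v$. We give a bounded-error quantum algorithm that needs polynomial space and time $v^{(\lfloor d/2\rfloor+1)/2}$, up to a factor polynomial in the input size. We also show that if all but $k\ge2$ objectives have polynomially bounded integer costs, then $\lfloor d/2\rfloor$ can be replaced by $m=\min\{k-1,\lfloor d/2\rfloor\}$, and a deterministic algorithm achieves the exponent $m$. For $k=2$ we obtain deterministic polynomial delay for every fixed $d$, with space that grows with the output. The quantum exponent $(m+1)/2$ and the classical exponent $m$ are optimal among algorithms that access the feasible set only through weighted sums.

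## 1 Introduction

When several objectives compete, an optimization problem has many reasonable answers, and a common first step is to compute those that are best for some weighting of the objectives. An instance of a *multiobjective combinatorial optimization (MOCO) problem* has a finite base set $\mathcal A$, an implicitly given nonempty family $\mathcal S\subseteq2^{\mathcal A}$ of solutions, and costs $c:\mathcal A\to\mathbb Q^d$. We put $c(x):=\sum_{a\in x}c(a)$ and $\mathcal Y:=c(\mathcal S)$. The *extreme nondominated points* are the vertices of the *upper image* $\mathcal P:=\operatorname{conv}\mathcal Y+\mathbb R^d_\ge$. We denote their set by $\mathcal Y_X$, their number by $v$, and the input size by $L$. To *enumerate* $\mathcal Y_X$ is to output each of its points exactly once, together with a solution attaining it.

The basic tool for this task is the *weighted-sum scalarization*
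$$P_1(\ell):\quad\min\{\ell^Tc(x)\mid x\in\mathcal S\},\qquad \ell\in\mathbb Q^d,\ \ell>0 .$$
Even if $P_1(\ell)$ is easy and $d=2$, the number $v$ can be superpolynomial in $L$ [9]. Running times are therefore measured in both $L$ and $v$ [14]. A bound polynomial in the two is called *output polynomial*. The $t$-th *delay* is the time from the $t$-th output (or from the start, for $t=0$) to the next output or to termination. An algorithm has *polynomial delay* if all its delays are polynomial in $L$. This paper asks how small the exponent of $v$ can be.

**Previous Work.** Bökler and Mutzel [7] proved that for fixed $d$, a polynomial-time algorithm for $P_1(\ell)$ makes $\mathcal Y_X$ enumerable in output polynomial time. The faster of their two algorithms, a lexicographic version of the dual Benson algorithm, takes time
$$\mathcal O\big(v^{\lfloor d/2\rfloor}(\operatorname{poly}(L)+v\log v)\big)$$
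and has $t$-th delay $\mathcal O(t^{\lfloor d/2\rfloor}\operatorname{poly}(L))$. It stores an entire polyhedron. Later work treats the biobjective case in more detail [6] and enumerates the facets of $\mathcal P$ [8]. The survey [18] covers the equivalent problem in parametric optimization. Vertices of oracle polytopes can also be enumerated efficiently when a short list of possible edge directions is known [10].

Output-sensitive quantum algorithms have been developed for convex hulls of planar point sets [11, 21] and for Pareto fronts in posets [22]. The convex hull algorithms read the points from an array, and their bounds grow with its length. For a MOCO problem this array would have $|\mathcal S|$ entries.

**Our Contributions.** Call an objective *small* if its costs are integers whose absolute values are bounded by a fixed polynomial in $L$. Numbers of hops, of transfers, or of elements from a given category are examples. Throughout, $2\le k\le d$ are fixed, the objectives $k+1,\dots,d$ are small, and
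$$m:=\min\{k-1,\lfloor d/2\rfloor\}.$$
The choice $k=d$ imposes no restriction and gives $m=\lfloor d/2\rfloor$. Hidden constants and the polynomials $\operatorname{poly}(L)$ may depend on $d$.

**Theorem 1.** *Consider a MOCO problem with $d$ objectives, all but $k$ of them small, whose weighted-sum scalarization can be solved in deterministic polynomial time. There is a quantum algorithm that uses $\operatorname{poly}(L)$ space and, with probability at least $2/3$, enumerates $\mathcal Y_X$ in time $v^{(m+1)/2}\operatorname{poly}(L)$.*

For $k=d$ the hypothesis is that of the main theorem of [7]. The dependence on $v$ drops from $v^3\log v$ to $v^{3/2}$ for four or five objectives, and from $v^4\log v$ to $v^2$ for six or seven. No quantum random access memory is needed.

Small objectives also help on a classical computer.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathcal Y_X$ can be enumerated deterministically*

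*(a) in time $v^m\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$, or*

*(b) with $t$-th delay $(t+1)^{m-1}\operatorname{poly}(L)$ and space $v\operatorname{poly}(L)$.*

*In particular, polynomial delay is possible for two arbitrary objectives together with any fixed number of small ones.*

The point of Theorem 2 is that the exponent of $v$ stays at most $k-1$ when small objectives are added. Neither theorem can be improved in this exponent by a black-box method.

**Theorem 3.** *For every $N\ge2$ there is a family of instances with $d$ objectives and $v=\Theta(N)$ that has the following properties. The instances share a base set and a cost function of encoding length $\mathcal O(\log^2N)$, and all but $k$ objectives have integer costs bounded by a constant. An algorithm that accesses $\mathcal S$ only through a weighted-sum oracle, and enumerates $\mathcal Y_X$ on this family with probability at least $2/3$, needs in the worst case $\Omega(v^{(m+1)/2})$ oracle calls if it is quantum and $\Omega(v^m)$ calls if it is classical.*

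Thus, for $d\ge4$ unrestricted objectives, Theorem 1 beats every classical black-box algorithm in the worst case.

Our algorithms all traverse one search tree. Like a reverse search tree [4], it is defined by a parent function. A tree made of edges of $\mathcal P$ can be exponentially deep, however, which would cancel the gain from quantum backtracking. We therefore use interior points as nodes and obtain polynomial height.

The construction draws on hierarchies of Macbeath regions and nets in the Hilbert metric [1, 3], and on the relation between Hilbert volume and the flags of a polytope [19]. What we need in addition is a net whose points can be recognized and listed locally from the oracle, without storing any of them. The rounding step follows Babai [5]. The counting combines the logarithmic boxes of Hayes and Larman [13] with the Cayley polytope method for faces of Minkowski sums (see [15], and [20] for related bounds). The algorithms use the ellipsoid method, and we make no claim about their practical speed.

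## 2 Theoretical Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $e_i$ for the $i$-th unit vector. A *simplex* in $\mathbb R^d$ is the convex hull of at most $d+1$ points. We use four published results.

- **Optimization and separation** [12, Thm. 6.4.9]. For rational polyhedra with a known bound on the encoding length of their defining inequalities, exact linear optimization and exact separation reduce to each other in deterministic oracle-polynomial time.
- **Upper bound theorem** [16]. For fixed $D$, a polytope of dimension at most $D$ with at most $n$ vertices has $\mathcal O(n^{\lfloor D/2\rfloor})$ faces.
- **Quantum backtracking** [17, Thm. 2]. Let a predicate label the strings of length at most $n$ over a fixed alphabet as accepted, rejected or undecided. Let $T$ be the size of the tree obtained from the empty string by extending undecided strings. Without knowing $T$, a quantum algorithm can, with probability at least $1-\delta$, find an accepted string in this tree or report that there is none. It uses $\sqrt T\operatorname{poly}(n)\log(1/\delta)$ evaluations of the predicate and further operations, and $\operatorname{poly}(n)$ space.
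- **Adversary bound** [2, Thm. 2, applied to strings differing in one bit]. Distinguishing Hamming weight $h$ from $h+1$ in a string of $K$ bits with bounded error takes $\Omega(\sqrt{(h+1)(K-h)})$ quantum queries.

After scaling the first $k$ objectives and translating all value vectors, we may assume $\mathcal Y\subseteq\{0,\dots,W\}^d$ for a known integer $W\ge2$ with $\log W\le\operatorname{poly}(L)$. Let $R$ be the number of distinct vectors $(y_{k+1},\dots,y_d)$ with $y\in\mathcal Y$, where $R=1$ if $k=d$. Since these objectives are small, $R\le\operatorname{poly}(L)$.

It is convenient to truncate $\mathcal P$. A *corner* of $y$ is obtained by replacing some coordinates of $y$, possibly none, by $3W$. For nonempty $U\subseteq\mathcal Y$, let $Q(U)$ be the convex hull of all corners of points of $U$. Equivalently,
$$Q(U)=(\operatorname{conv}U+\mathbb R^d_\ge)\cap[0,3W]^d .$$
Put $Q:=Q(\mathcal Y)=Q(\mathcal Y_X)$. Every point of $\mathcal Y_X$ is a vertex of $Q$, and $[W,3W]^d\subseteq Q\subseteq[0,3W]^d$. Let $o:=(2W,\dots,2W)$.

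**Lemma 4.** *Linear optimization and separation over $Q$ take polynomial time. For rational $z\in Q$ we can compute in polynomial time a nonempty set $B(z)\subseteq\mathcal Y_X$, with a solution for each of its points, such that $z\in Q(B(z))$. Moreover, $z\in\mathcal Y_X$ if and only if $z\in B(z)$.*

*Proof.* To minimize $a\in\mathbb Z^d$ over $Q$, solve $P_1(\ell)$ for
$$\ell_i:=(W+1)^d\max\{a_i,0\}+(W+1)^{d-i}.$$
The map $y\mapsto\ell^Ty$ is injective on $\{0,\dots,W\}^d$, so the optimal value vector $y$ is unique and belongs to $\mathcal Y_X$. It also minimizes $\sum_i\max\{a_i,0\}y_i$ over $\mathcal Y$. Hence the corner of $y$ that has $3W$ exactly where $a_i<0$ minimizes $a$ over $Q$. Separation follows from [12], where we use an encoding bound valid for all polytopes with vertices in $\{0,\dots,3W\}^d$.

Run this separation algorithm on $z$. Let $B(z)$ consist of the points $y$ produced during the run and the one produced for $a=0$. Every oracle answer is also a correct answer for $Q(B(z))\subseteq Q$. The run is thus a valid run for $Q(B(z))$, and it accepts $z$, so $z\in Q(B(z))$.

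If $z\in\mathcal Y_X$, then $z$ is a vertex of $Q$ and hence of $Q(B(z))$. So it is a corner of some $y\in B(z)$. Its coordinates are at most $W$, which forces $z=y$. The converse holds because $B(z)\subseteq\mathcal Y_X$. ∎

## 3 A Shallow Search Tree

We first define a discrete set of points inside $Q$ that becomes denser towards the boundary. We then connect these points to a tree and bound its size.

**The Net.** Write $Q=\{z\mid s(z)\ge0\text{ for all }s\in\Sigma\}$, with one affine function $s$ for each facet. The set $\Sigma$ occurs only in the analysis. For $x\in\operatorname{int}Q$ and $z\in Q$ define
$$\|u\|_x:=\max_{s\in\Sigma}\frac{|s(x+u)-s(x)|}{s(x)},\qquad\gamma(z):=\min_{s\in\Sigma}\frac{s(z)}{s(o)} .$$
The unit ball of the norm $\|\cdot\|_x$ is $(Q-x)\cap(x-Q)$, the Macbeath region of $x$ moved to the origin. The *clearance* $\gamma(z)$ is positive exactly on $\operatorname{int}Q$. For $i\in[d]$ let
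$$w_i(x):=\max\{u_i\mid\|u\|_x\le1,\ u_1=\dots=u_{i-1}=0\}>0,$$
and let $u^i(x)$ be a maximizer. From $[W,3W]^d\subseteq Q\subseteq[0,3W]^d$ we get, for all $z\in Q$ and $s\in\Sigma$,
$$w_i(o)\ge W,\qquad\|z-o\|_o\le2,\qquad s(z)\le3s(o).\tag{1}$$
For interior points $x,z$ and $\theta>0$, the definitions give
$$s(z)\ge\theta s(x)\ \text{ for all }s\in\Sigma\quad\Longrightarrow\quad w_i(z)\ge\theta w_i(x).\tag{2}$$

For rational arguments, these quantities are computable in polynomial time. Indeed, $w_i(x)$ and $u^i(x)$ come from a linear program over a polytope for which Lemma 4 provides separation. So does $\gamma(z)$, which for $z\ne o$ equals $1-1/\max\{\lambda\mid o+\lambda(z-o)\in Q\}$. We fix deterministic algorithms, so that $u^i(x)$ is a function of $x$.

Let $g_i(x)$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $w_i(x)/(32d)$. The *net* is
$$\mathcal N:=\{z\in\operatorname{int}Q\mid z_i\in g_i(z)\mathbb Z\text{ for all }i\in[d]\},$$
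and the *neighborhood* of $x\in\operatorname{int}Q$ is
$$C(x):=\{z\in\mathcal N\mid\|z-x\|_x\le2\text{ and }s(z)\ge s(x)/2\text{ for all }s\in\Sigma\}.$$

**Lemma 5.** *Given a rational $x\in\operatorname{int}Q$, we can compute in polynomial time*

*(a) a point $\rho(x)\in\mathcal N$ with $\|\rho(x)-x\|_x\le1/32$, and*

*(b) a set of $\mathcal O(1)$ net points that contains $C(x)$.*

*Proof.* We abbreviate $u^i(x),w_i(x),g_i(x)$ by $u^i,w_i,g_i$.

(a) Start at $x$. For $i=1,\dots,d$, add a multiple $t_iu^i$ that moves coordinate $i$ to a nearest multiple of $2g_i$, rounding down in a tie. This leaves the earlier coordinates unchanged, and $|t_i|\le g_i/w_i\le1/(32d)$. The result $z$ thus satisfies $\|z-x\|_x\le1/32$. In particular, $z$ is interior and $s(x)\ge s(z)/2$ for all $s$. By (2), $g_i(z)\le2g_i$. Both numbers are powers of two, so $z_i\in2g_i\mathbb Z\subseteq g_i(z)\mathbb Z$. Set $\rho(x):=z$.

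(b) Let $z\in C(x)$. By (2), $g_i(z)\ge g_i/2$, so $z_i$ is a multiple of $g_i/2$. Write $z-x=\sum_jt_ju^j$ and $r^i:=\sum_{j\ge i}t_ju^j$. The first $i-1$ coordinates of $r^i$ vanish, and its $i$-th coordinate is $t_iw_i$. Therefore $|t_i|\le\|r^i\|_x$, and consequently $\|r^{i+1}\|_x\le2\|r^i\|_x$. As $\|r^1\|_x\le2$, we get $|t_i|\le2^i$.

The coordinates $z_1,\dots,z_{i-1}$ determine $t_1,\dots,t_{i-1}$, and so they confine $z_i$ to a known interval of length $2^{i+1}w_i$. Since $g_i/2>w_i/(128d)$, this interval contains $\mathcal O(1)$ multiples of $g_i/2$. We try all of them, one coordinate after the other, and keep the resulting points that lie in $\mathcal N$. ∎

**Tree Description.** Let $\varepsilon:=(3dW)^{-(d+2)}$. The tree $\mathcal T$ has a special root, and its other nodes are the points $z\in\mathcal N$ with $\gamma(z)\ge\varepsilon$. If $\gamma(z)\ge1/2$, the parent of $z$ is the root. Otherwise we step towards $o$ and round, taking as the parent
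$$\pi(z):=\rho(z'),\qquad z':=z+\frac{\gamma(z)}4(o-z).$$

**Lemma 6.** *$\mathcal T$ is a tree of height $\mathcal O(\log W)$. Each node has encoding length $\mathcal O(\log W)$ and has $\mathcal O(1)$ children, which can be listed in time $\operatorname{poly}(L)$.*

*Proof.* Let $z$ be a node with $\gamma:=\gamma(z)<1/2$. For every $s\in\Sigma$,
$$\frac{s(z')}{s(o)}\ge\Big(1-\frac\gamma4\Big)\gamma+\frac\gamma4\ge\frac98\gamma .$$
Rounding multiplies each $s$ by a factor in $[\frac{31}{32},\frac{33}{32}]$, so $\gamma(\pi(z))\ge\frac{31}{32}\cdot\frac98\gamma>\frac{13}{12}\gamma$. Hence $\pi(z)$ is a node, and the root is reached after $\mathcal O(\log(1/\varepsilon))=\mathcal O(\log W)$ steps.

By (1) and (2), every node $z$ has $w_i(z)\ge\varepsilon W$. Its coordinates lie in $[0,3W]$ and are multiples of powers of two exceeding $\varepsilon W/(64d)$. This bounds the encoding length.

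For $z$ as in the first paragraph, $s(z')-s(z)=\frac\gamma4(s(o)-s(z))$ lies between $-s(z)/8$ and $s(z)/4$. Thus
$$\frac23<\frac78\cdot\frac{31}{32}\le\frac{s(\pi(z))}{s(z)}\le\frac54\cdot\frac{33}{32}<2 .$$
So $s(z)/s(\pi(z))\in[\frac12,\frac32]$ for all $s$, which gives $z\in C(\pi(z))$. The children of the root lie in $C(o)$ by (1). In both cases we generate candidates with Lemma 5(b) and keep the nodes that have the required parent. ∎

To avoid duplicates without remembering earlier outputs, we assign one node to each extreme point. For $y\in\mathcal Y_X$ let
$$z_y:=\rho\big(y+2\varepsilon(o-y)\big).$$
Since $\gamma(z_y)\ge\frac{31}{32}\cdot2\varepsilon\ge\varepsilon$, this is a node of $\mathcal T$. We call the nodes $z_y$ *marked*.

**Lemma 7.** *There are exactly $v$ marked nodes. In time $\operatorname{poly}(L)$ we can test whether a node is marked and, if it is $z_y$, compute $y$ and a solution with value $y$.*

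*Proof.* We show $\|z_y-y\|_\infty\le1/4$. Choose $d$ facets of $Q$ through $y$ with linearly independent normals. Each is spanned by points of $\{0,\dots,3W\}^d$. By Cramer's rule, its function in $\Sigma$ has a positive multiple with integer coefficients whose normal has entries of absolute value at most $(3dW)^{d-1}$. Let $\sigma$ be the sum of these $d$ multiples.

We have $\sigma(y)=0$, and $\sigma\ge1$ at every other vertex of $Q$. So $\|z-y\|_\infty\le3W\sigma(z)$ holds at all vertices $z$, and by convexity on all of $Q$. Moreover,
$$\sigma(o)\le d^2(3dW)^{d-1}\cdot2W\le d(3dW)^d,\qquad\sigma(z_y)\le\tfrac{33}{32}\cdot2\varepsilon\,\sigma(o)\le3\varepsilon\,\sigma(o).$$
It follows that $\|z_y-y\|_\infty\le3\varepsilon(3dW)^{d+1}=1/(dW)\le1/4$.

Hence $y$ is the integer point nearest to $z_y$, and $y\mapsto z_y$ is injective. Given a node $z$, we round it to a nearest integer point $y$ and check that $y\in Q$, $y\in B(y)$ and $z=z_y$. Lemma 4 also supplies the solution. ∎

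**Size Analysis.** We count the nodes in one simplex and then cover $Q$ by few simplices.

**Lemma 8.** *A simplex $\Delta\subseteq Q$ contains $\mathcal O(\log^{d+1}W)$ nodes of $\mathcal T$.*

*Proof.* Let $\Delta=\operatorname{conv}\{p_0,\dots,p_d\}$ and $\theta:=\varepsilon/(3d+3)$. For each node $z\in\Delta$ fix a convex combination $z=\sum_j\lambda_j(z)p_j$. The *type* of $z$ is the vector with entries $\lfloor\log_{5/4}(\lambda_j(z)+\theta)\rfloor$. There are $\mathcal O(\log^{d+1}W)$ types.

If $z$ and $\tilde z$ have the same type, then $|\lambda_j(\tilde z)-\lambda_j(z)|\le(\lambda_j(z)+\theta)/4$ for all $j$. Using $0\le s(p_j)\le3s(o)$ and $\gamma(z)\ge\varepsilon$, we obtain for every $s\in\Sigma$
$$|s(\tilde z)-s(z)|\le\frac14\sum_j(\lambda_j(z)+\theta)s(p_j)\le\frac{s(z)+\varepsilon s(o)}4\le\frac{s(z)}2 .$$
So $\tilde z\in C(z)$, and by Lemma 5(b) each type occurs $\mathcal O(1)$ times. ∎

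The next lemma is the only place where small objectives are used.

**Lemma 9.** *If $U\subseteq\mathcal Y_X$ has $t\ge1$ points, then $Q(U)$ is the union of $\mathcal O(t^{\lfloor d/2\rfloor})$ simplices, and also the union of $\mathcal O(R^{d+1}t^{k-1})$ simplices.*

*Proof.* Let $X$ be the set of corners of points of $U$, so $|X|\le2^dt$. We cover $\operatorname{conv}X$ by simplices spanned by points of $X$. It suffices to do this for a sequence of perturbed copies of $X$ converging to $X$. Indeed, along a subsequence the simplices have the same index sets, and finitely many closed simplices that cover the hull still cover it in the limit.

For the first bound, put $X$ in general position. Its hull is then simplicial and has $\mathcal O(t^{\lfloor d/2\rfloor})$ facets. Join each facet to one fixed point of $X$.

For the second bound, group the points of $X$ by their last $d-k$ coordinates. There are at most $2^dR$ groups, each of the form $X_i\times\{a_i\}$ with $X_i\subseteq\mathbb R^k$. Perturb only the first $k$ coordinates, generically. Then, for any nonempty subsets $Z_i\subseteq X_i$ from distinct groups, the differences of points within the sets $Z_i$ span a space of dimension
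$$\min\Big\{k,\ \sum\nolimits_i(|Z_i|-1)\Big\}.\tag{3}$$

By Carathéodory's theorem, each $z\in\operatorname{conv}X$ is a convex combination $z=\sum_{i\in G}\mu_i(x_i,a_i)$ with $\mu_i>0$ and $x_i\in\operatorname{conv}X_i$, where $G$ indexes at most $d+1$ groups. There are $\mathcal O(R^{d+1})$ choices of $G$. We fix one and cover all corresponding points $z$ by $\mathcal O(t^{k-1})$ hulls of $\mathcal O(1)$ points of $X$. This suffices, since each such hull is a union of $\mathcal O(1)$ simplices.

If $\sum_{i\in G}(|X_i|-1)<k$, these groups contain only $\mathcal O(1)$ points and we are done. Otherwise the Minkowski sum $M:=\sum_{i\in G}\mu_i\operatorname{conv}X_i$ has dimension $k$. Fix points $b_i\in X_i$, independently of $z$. The point $\sum_i\mu_ix_i$ lies on a segment from $\sum_i\mu_ib_i$ to some facet of $M$. If $\beta$ is an inner normal of this facet and $Z_i$ is the set of minimizers of $\beta$ in $X_i$, the facet equals $\sum_i\mu_i\operatorname{conv}Z_i$. By (3), $\sum_i(|Z_i|-1)=k-1$. Hence
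$$z\in\operatorname{conv}\bigcup_{i\in G}\big(Z_i\cup\{b_i\}\big)\times\{a_i\}.$$
This is a hull of $\mathcal O(1)$ points, and it depends only on the direction of $\beta$.

It remains to count these directions. Let $I:=\{i\in G\mid|Z_i|\ge2\}$, so that $1\le|I|\le k-1$. The Cayley polytope
$$\operatorname{conv}\bigcup_{i\in I}X_i\times\{e_i\}\subseteq\mathbb R^k\times\mathbb R^I$$
has dimension at most $k+|I|-1\le2k-2$. By the upper bound theorem it has $\mathcal O(t^{k-1})$ faces, including itself. The function $(x,\lambda)\mapsto\beta^Tx-\sum_{i\in I}\lambda_i\min_{x'\in X_i}\beta^Tx'$ is nonnegative on it and vanishes exactly on the face $\operatorname{conv}\bigcup_{i\in I}Z_i\times\{e_i\}$. This face determines the sets $Z_i$ for $i\in I$. Their differences span the orthogonal complement of $\beta$, so the face determines the direction of $\beta$ up to sign. As there are $\mathcal O(1)$ choices of $I$, there are $\mathcal O(t^{k-1})$ directions. ∎

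Since $R$ and $\log W$ are polynomial in $L$, the last two lemmas give the following.

**Corollary 10.** *For nonempty $U\subseteq\mathcal Y_X$, at most $|U|^m\operatorname{poly}(L)$ nodes lie in $Q(U)$. In particular, $|\mathcal T|\le v^m\operatorname{poly}(L)$.*

## 4 Quantum and Deterministic Traversal

**Algorithm Description.** Let $\mathcal T_z$ be the subtree rooted at $z$. Algorithm 1 is a depth-first search that uses a quantum test to skip subtrees without marks. It is started at the root.

> **Algorithm 1.** Visit($z$)
>
> 1. Test by quantum backtracking whether $\mathcal T_z$ contains a marked node. If it does not, return.
> 2. If $z$ is a marked node $z_y$, output $y$ and a solution with value $y$.
> 3. For each child $\tilde z$ of $z$, call Visit($\tilde z$).

To implement line 1, we describe a descendant of $z$ by the string of child indices leading to it, and we add one symbol $\#$ to the alphabet. A string that describes a node is undecided. The description of a marked node followed by $\#$ is accepted. All other strings are rejected.

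By Lemma 6, the alphabet has constant size, strings of length $\mathcal O(\log W)$ suffice, and the backtracking tree has $\mathcal O(|\mathcal T_z|)$ vertices. By Lemmas 6 and 7, the predicate is computable in deterministic polynomial time, so it has a uniform reversible circuit of polynomial size. Line 1 therefore takes time $\sqrt{|\mathcal T_z|}\operatorname{poly}(L)\log(1/\delta)$ and is correct, except with probability $\delta$.

**Running Time Analysis.** A separate search of $\mathcal T$ for each output would cost about $v\sqrt{|\mathcal T|}$. Algorithm 1 is faster because it searches disjoint subtrees on each level.

*Proof of Theorem 1.* Suppose first that no test fails. By Lemma 7, every point of $\mathcal Y_X$ is output exactly once.

On each level, at most $v$ nodes have a mark in their subtree. Apart from the root, only children of such nodes are visited. So the set $V_j$ of visited nodes on level $j$ has $\mathcal O(v)$ elements. Their subtrees are disjoint, and the Cauchy–Schwarz inequality and Corollary 10 give
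$$\sum_{z\in V_j}\sqrt{|\mathcal T_z|}\le\sqrt{|V_j|\,|\mathcal T|}\le v^{(m+1)/2}\operatorname{poly}(L).$$
Summing over the $\mathcal O(\log W)$ levels bounds the time by $v^{(m+1)/2}\operatorname{poly}(L)\log(1/\delta)$.

A run without failure makes $\mathcal O(v\log W)$ tests, and $v\le(W+1)^d$. By the union bound, some $\delta$ with $\log(1/\delta)=\mathcal O(\log W)$ keeps the total failure probability below $1/3$. The algorithm stores only the current path and the workspace of one test, so its space is polynomial. ∎

*Proof of Theorem 2.* For (a), omit line 1 and apply Lemmas 6 and 7 and Corollary 10.

For (b), use the same deterministic search, but collect points as follows. At every node $z$ other than the root, compute $B(z)$. If $z=z_y$ is marked, also compute $y$. Keep the set $U$ of all points obtained so far in a trie, and append each new point, with its solution, to a queue. The work per node is polynomial, and $U=\mathcal Y_X$ at the end.

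By Lemma 4, every completed node other than the root lies in $Q(U)$. By Corollary 10, there are at most $|U|^m\operatorname{poly}(L)$ such nodes. Hence there is a polynomial $\Phi=\Phi(L)$ such that, for every $t\ge1$, the search has found $t$ points or has ended after $\Phi t^m$ steps.

We release the $t$-th point from the queue after exactly $\Phi t^m$ steps of the search, and we empty the queue as soon as the search ends. The $t$-th delay then comprises at most
$$\Phi\big((t+1)^m-t^m\big)\le m\Phi(t+1)^{m-1}$$
steps of the search. This includes the last delay, because the search ends by step $\Phi(v+1)^m$. Counting steps and writing outputs add only a polynomial factor. For $k=2$ we have $m=1$, so the delay is polynomial. ∎

We do not claim a delay bound for the quantum algorithm, or the delay of (b) together with the space bound of (a).

## 5 Lower Bounds

A weighted-sum oracle is a function that maps each $\ell>0$ to an optimal solution of $P_1(\ell)$. An algorithm must work with every such function, and a quantum algorithm may query it in superposition. We build $\mathcal O(N)$ known points and $N^m$ optional points such that each weight vector detects at most one optional point. A planar version of hiding hull points, in the array model, appears in [11].

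**The Instances.** We work in $\mathbb R^m\times\mathbb R\times\mathbb R^{m-1}=\mathbb R^{2m}$. Let $D:=N(N+1)$. For $t\in[N+1]$ define
$$y(j,t):=(-te_j,\ t^2,\ e_j)\quad(1\le j<m),\qquad y(m,t):=(-te_m,\ t^2+D,\ 0).$$
Let $Y_0$ be the set of these $m(N+1)$ points. For $a\in[N]^m$ put
$$J_a:=\{(j,t)\mid j\in[m],\ t\in\{a_j,a_j+1\}\},\qquad p_a:=\frac1{2m}\sum_{(j,t)\in J_a}y(j,t)-\frac1{4m}e_{m+1}.$$
A weight vector $\ell$ *sees* $a$ if $\ell^Tp_a<\min_{y\in Y_0}\ell^Ty$.

**Lemma 11.** *Every weight vector sees at most one $a\in[N]^m$, and every $a$ is seen by some $\ell>0$.*

*Proof.* Fix $\ell$ and let $q(j,t):=\ell^Ty(j,t)-\min_{y\in Y_0}\ell^Ty\ge0$. Then $\ell$ sees $a$ if and only if $\sum_{J_a}q<\ell_{m+1}/2$.

Suppose $\ell$ sees $a\ne a'$. Then $\sum_{J_a\cup J_{a'}}q<\ell_{m+1}$. Choose $j$ with $a_j\ne a'_j$. The set $J_a\cup J_{a'}$ contains $(j,t_1),(j,t_2),(j,t_3)$ for three distinct integers $t_i$. The function $q(j,\cdot)$ is a polynomial of degree at most two in which $t^2$ has coefficient $\ell_{m+1}$. Lagrange interpolation gives
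$$\ell_{m+1}=\sum_{i=1}^3\frac{q(j,t_i)}{\prod_{i'\ne i}(t_i-t_{i'})}\le\sum_{i=1}^3q(j,t_i),$$
a contradiction.

Given $a$, take $\ell:=(2a_1+1,\dots,2a_m+1,\,1,\,\alpha_1,\dots,\alpha_{m-1})$ with
$$\alpha_j:=D+a_j(a_j+1)-a_m(a_m+1)>0 .$$
For all $j\in[m]$ we then have $\ell^Ty(j,t)=(t-a_j)(t-a_j-1)+D-a_m(a_m+1)$. So $q$ vanishes on $J_a$, and $\ell$ sees $a$. ∎

*Proof of Theorem 3.* Let $K:=N^m$ and $h:=\lfloor N/2\rfloor$. For $H\subseteq[N]^m$ with $|H|\in\{h,h+1\}$, put $Y_H:=Y_0\cup\{p_a\mid a\in H\}$. By Lemma 11, the points $p_a$ are distinct and lie outside $Y_0$. For $a\in H$, the point $p_a$ is the unique minimizer in $Y_H$ of a positive weight vector, so it is extreme nondominated. The extreme nondominated points therefore determine $H$, and their number lies between $h$ and $m(N+1)+h+1$.

To obtain MOCO instances, multiply all points by $4m$ and add $4m(N+1)$ to their first $m$ coordinates. All coordinates are now nonnegative integers of size $\mathcal O(N^2)$, and the last $m-1$ are at most $4m$. For each coordinate $i$ and each bit position $b$ needed for it, the base set gets one element of cost $2^be_i$. The solutions are the binary expansions of the points of $Y_H$. Finally, append $d-2m\ge0$ objectives that are identically zero. These changes preserve optimality and extremality. The cost function does not depend on $H$ and has encoding length $\mathcal O(\log^2N)$. Only its first $m+1\le k$ objectives have costs that grow with $N$.

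Consider the following oracle. If $\ell$ sees some $a$ and $a\in H$, it returns the solution for $p_a$. Otherwise it returns the solution for the first minimizer in $Y_0$, in a fixed order. By Lemma 11 this is a correct weighted-sum oracle. The only candidate $a$ is determined by $\ell$ alone. So one call can be simulated with one classical query to the characteristic vector of $H$, or with two quantum queries, the second of which erases the queried bit.

An enumeration algorithm decides whether $|H|=h$ or $|H|=h+1$. By the adversary bound, a quantum algorithm needs
$$\Omega\big(\sqrt{(h+1)(K-h)}\big)=\Omega\big(N^{(m+1)/2}\big)$$
calls. For a classical algorithm, reveal $h$ elements of $H$ in advance. It must still decide whether one of the other $K-h$ bits is set, which takes $\Omega(K-h)=\Omega(N^m)$ queries even with randomization. Since $v=\Theta(N)$, both bounds follow. ∎
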